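# AN ASYMPTOTICALLY SHARP NEWTON–MYSOVSKII CONDITION IN THE MAXIMUM NORM FOR EQUATIONS WITH A NONDIFFERENTIABLE TERM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration $x_{n+1}=x_n-F'(x_n)^{-1}[F(x_n)+G(x_n)]$ under Newton–Mysovskii conditions, with Lipschitz constants $\omega$ for $F'$ and $c\in(0,1)$ for $G$, and a first step of length at most $\eta$. The known convergence criterion is $h=\omega\eta<2(1-c)$. In real spaces with the three-ball property, which include $C(S)$, $L_1$ and $\mathbf R^m$ with the maximum norm, we prove that $h+h^2/c\le\pi(1-c)$ also suffices when the conditions hold on a ball of explicit radius. The constant $\pi$ is optimal: as $c\to1$, there are finite systems in the maximum norm with $h\le\pi(1-c)+O((1-c)^2)$ on which the iteration cycles.

**MSC.** 65H10, 65J15, 49M15, 46B20.

**Keywords.** Newton-like method, nondifferentiable operator, Newton–Mysovskii conditions, majorizing sequence, maximum norm, sharp constant.

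## 1. INTRODUCTION

Let $X,Y$ be real Banach spaces, and let $F,G$ map an open ball $U=U(x_0,R)\subseteq X$ into $Y$. Only $F$ is required to be Fréchet-differentiable. A standard method for the equation

$$F(x)+G(x)=0 \tag{1}$$

is the Newton-like iteration

$$x_{n+1}=T(x_n),\qquad T(x)=x-F'(x)^{-1}[F(x)+G(x)]. \tag{2}$$

We assume that $F'$ is invertible at each point of $U$, and that there are $\omega>0$, $\eta>0$ and $c\in(0,1)$ such that for all $x,y,w\in U$

$$\|F'(w)^{-1}[F'(x)-F'(y)]\|\le\omega\|x-y\|, \tag{3}$$

$$\|F'(w)^{-1}[G(x)-G(y)]\|\le c\|x-y\|, \tag{4}$$

$$\|F'(x_0)^{-1}[F(x_0)+G(x_0)]\|\le\eta. \tag{5}$$

Throughout, $h=\omega\eta$ and $\varepsilon=1-c$.

These are the Newton–Mysovskii-type conditions of Argyros [1, Remark 12], with $A=F'$, $z=x_0$, $\bar w(r)=\bar w_1(r)=\omega r$, $\bar b=0$ and $\bar w_2(r)=c$ for $r>0$. The majorizing sequence of [1] then gives $\omega\|x_{n+1}-x_n\|\le d_n$, where

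$$d_0=h,\qquad d_{n+1}=cd_n+\tfrac12d_n^2 .$$

The series $\sum d_n$ converges exactly when

$$h<2(1-c). \tag{6}$$

For $G=0$ and $c=0$ this is the criterion of Mysovskii [9], made affine invariant by Deuflhard and Heindl [5]. Theorems of Kantorovich type [4], [10] use (3) and (4) only at $w=x_0$, but require $2h\le(1-c)^2$. Refinements such as [2], [3] work with modified hypotheses or smaller domains. To our knowledge, (6) is the best criterion available in terms of $h$ and $c$ alone.

We ask how far (6) can be improved. The space $X$ has the *three-ball property* if any three closed balls that meet pairwise have a common point. The real spaces $C(S)$, $L_\infty$ and $L_1$ have this property [7], and so does $\mathbf R^m$ with the maximum norm or the sum norm. We prove the following.

(a) If $X$ has the three-ball property and $\omega R\ge\pi+2(1-c)$, then method (2) converges whenever

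$$h+\frac{h^2}{c}\le\pi(1-c). \tag{7}$$

This follows from a recursive criterion that is strictly weaker than (6) for every $c\in(0,1)$ (Theorem 4 and Remark 5).

(b) No larger constant can replace $\pi$ in (7), even for globally defined finite systems in the maximum norm (Theorem 7).

(c) In an arbitrary Banach space, if (3) and (4) hold globally, then (6) is not optimal for any $c\in(0,1)$. For $c$ near 1 its constant can be raised to $2.15$ (Theorem 6).

The sharpness in (b) concerns the limit $c\to1$. We do not determine the exact threshold for a fixed $c$.

## 2. SEMILOCAL CONVERGENCE ANALYSIS FOR METHOD (2)

We shall compare (2) with the implicit iteration $F(z_{n+1})=-G(z_n)$, and use the three-ball property to move the comparison point after each step. This leads to the scalar iteration

$$\begin{aligned}
&a_1=h,\qquad \delta_1=\tfrac12h^2,\qquad e_1=0,\qquad b_n=ca_n+\delta_n,\\
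&\delta_{n+1}=\tfrac14\left[(e_n+b_n)^2-(e_n+\delta_n)^2\right],\\
&e_{n+1}=ce_n+\tfrac14\left[(e_n+b_n)^2+(e_n+\delta_n)^2\right],\\
&a_{n+1}=b_n-\delta_{n+1}\qquad(n\ge1).
\end{aligned} \tag{8}$$

Our convergence criterion is that, for some $k\ge1$,

$$a_1,\dots,a_k\ge0\quad\text{and}\quad e_k+b_k<2\varepsilon. \tag{9}$$

Put $b_0=h+h^2/2$ and $\rho=b_0/\varepsilon$. It follows directly from (8) that

$$b_n=cb_{n-1}+\varepsilon\delta_n=b_{n-1}-\varepsilon a_n, \tag{10}$$

$$e_{n+1}+b_{n+1}=c(e_n+b_n)+\tfrac12(e_n+b_n)^2-c\delta_{n+1}. \tag{11}$$

If $a_n,\delta_n,e_n\ge0$, then $b_n\ge\delta_n$, and hence

$$0\le\delta_{n+1}\le\tfrac14b_n(2e_n+b_n). \tag{12}$$

**Lemma 1.** *If (9) holds, then all terms of (8) are nonnegative and $e_n+b_n\to0$. Moreover, $e_n<2\varepsilon$ and $a_1+\dots+a_n\le\rho$ for all $n$.*

*Proof.* By (9) and (12), the terms of index at most $k$ are nonnegative. Suppose that the terms of index $n$ are nonnegative and $e_n+b_n<2\varepsilon$. Then (12) gives $0\le\delta_{n+1}\le b_n$, so $a_{n+1}\ge0$. By (11),

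$$e_{n+1}+b_{n+1}\le\left[c+\tfrac12(e_n+b_n)\right](e_n+b_n).$$

Thus all terms are nonnegative, and $e_n+b_n$ decreases geometrically from $n=k$ on.

Since $e_{n+1}\ge ce_n+e_n^2/2$, an inequality $e_n\ge2\varepsilon$ would persist for all later indices, which is impossible. The last assertion follows by summing (10). □

The next result gives a closed-form condition for (9).

**Lemma 2.** *Condition (7) implies (9).*

*Proof.* If $h<2\varepsilon$, then (9) holds with $k=1$. Let $h\ge2\varepsilon$, and put

$$\tau=\frac{\delta_1}{b_1}=\frac h{2c+h}\in[\varepsilon,1),\qquad\lambda=\frac c{1+\tau}.$$

Define $\theta_n\in(0,\pi/4]$ by $\cot\theta_n=1+2e_n/b_n$. We show by induction that

$$a_n>0,\qquad0\le\delta_n\le\tau b_n,\qquad\theta_n\ge\frac{b_n}{4\lambda\varepsilon}. \tag{13}$$

For $n=1$ we have $\theta_1=\pi/4$ and $b_1/\lambda=h+h^2/c$, so (13) follows from (7).

Assume (13) for $n$. Write $q=\cot\theta_n$ and $\kappa=b_nq/4=(2e_n+b_n)/4$. Since $q\le1/\theta_n$, we have $\kappa\le\lambda\varepsilon$. By (12), $0\le\delta_{n+1}\le\kappa b_n$. Together with (10), this gives

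$$a_{n+1}\ge(1-\kappa)b_n>0,\qquad cb_n\le b_{n+1}\le b_n-\varepsilon(1-\kappa)b_n, \tag{14}$$

and $\delta_{n+1}\le\varepsilon cb_n\le\tau b_{n+1}$.

Next, $(e_n+\delta_n)^2\le e_n^2+\tau b_n(2e_n+b_n)$, so

$$(e_n+b_n)^2+(e_n+\delta_n)^2\le(1+\tau)\left[(e_n+b_n)^2+e_n^2\right]=\tfrac12(1+\tau)b_n^2(1+q^2).$$

Using $b_{n+1}\ge cb_n$, we obtain $\cot\theta_{n+1}\le q+\sigma(1+q^2)$, where $\sigma=b_n/(4\lambda)$. The subtraction formula for the cotangent yields

$$\theta_n-\theta_{n+1}\le\arctan\frac{\sigma}{1+q\sigma}\le\frac{b_n}{4(\lambda+\kappa)}.$$

As $\lambda+\kappa\le1$, we have $(\lambda+\kappa)(1-\kappa)\ge\lambda$. Therefore, by (14),

$$\theta_n-\theta_{n+1}\le\frac{(1-\kappa)b_n}{4\lambda}\le\frac{b_n-b_{n+1}}{4\lambda\varepsilon},$$

which proves (13) for $n+1$.

Finally, (14) shows that $b_n\to0$. Hence $e_n+b_n\le2\lambda\varepsilon+b_n/2<2\varepsilon$ for large $n$. □

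In the remaining proofs of this section we multiply the norm of $X$ by $\omega$, so that $\omega=1$ and $\eta=h$.

We use the following local form of Hadamard's theorem, due to John [6]. *If $f$ is a $C^1$ map from a ball $U(a,r)$ of a Banach space into a Banach space, with invertible derivative and $\|f'(x)^{-1}\|\le1$, then there is a continuous map $g:U(f(a),r)\to U(a,r)$ with $f\circ g=\mathrm{id}$ and $g(f(a))=a$.* Such a map satisfies $\|g'\|\le1$, so it is 1-Lipschitz.

**Lemma 3.** *Assume (3)–(5) with $\omega=1$ and $\rho<R<\infty$. There is a map $K:U\to U$ with $F(Ku)=-G(u)$ and $\|Kx_0-x_1\|\le h^2/2$ such that, for all $x,u,v\in U$,*

$$\|Ku-Kv\|\le c\|u-v\|, \tag{15}$$

$$\|T(x)-Ku\|\le c\|x-u\|+\tfrac12\|x-Ku\|^2. \tag{16}$$

*It has a fixed point $x^*\in\overline U(x_0,\rho)$, and $x^*$ solves (1).*

*Proof.* Give $Y$ the norm $|y|=\sup_{w\in U}\|F'(w)^{-1}y\|$. By (3),

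$$\|F'(x_0)^{-1}y\|\le|y|\le(1+R)\|F'(x_0)^{-1}y\|,$$

so this is an equivalent norm. With respect to it, $\|F'(x)^{-1}\|\le1$, $F'$ is 1-Lipschitz and $G$ is $c$-Lipschitz.

Let $g$ be the map given by John's theorem for $F$ on $U(x_1,R-h)$. Taylor's formula gives $|F(x_1)+G(x_0)|\le h^2/2$. Thus, for $u\in U$,

$$|F(x_1)+G(u)|\le\tfrac12h^2+cR<R-h.$$

So $Ku=g(-G(u))$ is well defined. It satisfies (15) and $\|Kx_0-x_1\|\le h^2/2$. Inequality (16) follows from the identity

$$F'(x)[T(x)-Ku]=[F(Ku)-F(x)-F'(x)(Ku-x)]+[G(u)-G(x)].$$

Finally, $\|Kx_0-x_0\|\le b_0=\varepsilon\rho$, so $K$ is a contraction of $\overline U(x_0,\rho)$ into itself. □

We can now prove the main convergence theorem.

**Theorem 4.** *Let $X$ have the three-ball property. Assume (3)–(5), (9) and $\omega R\ge\rho+2\varepsilon$. Then iteration (2) is well defined, stays in $U$, and converges to a solution $x^*$ of (1). Moreover,*

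$$\omega\|x^*-x_0\|\le\rho,\qquad\omega\|x_n-x^*\|\le e_n+\frac{b_n}{1-c}\quad(n\ge1). \tag{17}$$

*The hypotheses on $h$ and $R$ hold, in particular, if (7) holds and $\omega R\ge\pi+2\varepsilon$.*

*Proof.* We construct points $m_0=x_0$, $m_1=x_1$, $m_2,\dots$ such that

$$\|m_n-m_{n-1}\|\le a_n,\qquad\|m_n-Km_{n-1}\|\le\delta_n,\qquad\|m_n-x_n\|\le e_n. \tag{18}$$

For $n=1$ these bounds follow from (5) and Lemma 3. Suppose that they hold up to the index $n$. By Lemma 1, $\|m_n-x_0\|\le\rho$ and $\|x_n-x_0\|<\rho+2\varepsilon$. Hence $Km_n$ and $x_{n+1}$ are defined. From (15),

$$\|m_n-Km_n\|\le\delta_n+ca_n=b_n=a_{n+1}+\delta_{n+1}. \tag{19}$$

From (16) with $x=x_n$ and $u=m_n$,

$$\|x_{n+1}-Km_n\|\le ce_n+\tfrac12(e_n+b_n)^2=e_{n+1}+\delta_{n+1}.$$

From (16) with $x=x_n$ and $u=m_{n-1}$,

$$\|x_{n+1}-m_n\|\le c(e_n+a_n)+\tfrac12(e_n+\delta_n)^2+\delta_n=e_{n+1}+a_{n+1}.$$

Thus the closed balls with centers $m_n$, $Km_n$, $x_{n+1}$ and radii $a_{n+1}$, $\delta_{n+1}$, $e_{n+1}$ meet pairwise. Any common point $m_{n+1}$ satisfies (18) for $n+1$.

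By (15) and (19), $\|m_n-x^*\|\le b_n/\vareps$-type bounds hold in the precise form $\|m_n-x^*\|\le b_n+c\|m_n-x^*\|$, that is, $\|m_n-x^*\|\le b_n/\varepsilon$. This proves (17), and convergence follows from Lemma 1. Finally, (7) implies (9) by Lemma 2, and it also implies $\rho\le\pi$. □

**Remark 5.** By (11), $e_n+b_n\le d_n$. Since $d_{n+1}\ge cd_n$, the error bound in (17) never exceeds the bound $\sum_{j\ge n}d_j$ of [1].

Condition (6) is the case $k=1$ of (9). At $h=2\varepsilon$ we have $0<\delta_2<b_1$, so $a_2>0$ and $e_2+b_2=2\varepsilon-c\delta_2<2\varepsilon$. By continuity, (9) holds beyond the range (6) for every $c\in(0,1)$. □

Without the three-ball property, comparison with a single implicit orbit still improves (6).

**Theorem 6.** *For each $c\in(0,1)$ there is a number $h_0(c)>2(1-c)$ with the following property. If $X$ is any Banach space, (3)–(5) hold with $U=X$, and $h\le h_0(c)$, then (2) converges to a solution of (1). For all $c$ sufficiently close to 1, one can take $h_0(c)=2.15(1-c)$.*

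*Proof.* Since $\eta$ is only an upper bound, it suffices to treat $h=h_0(c)$. Let $|y|=\sup_{w\in U(x_0,R)}\|F'(w)^{-1}y\|$, where the finite radius $R$ is chosen below, and let $g$ and $K$ be as in Lemma 3.

Fix an integer $k$. The points $x_0,\dots,x_{k+1}$ do not depend on $R$. On the convex hull of these points, (3) bounds $|F(x)-F(x_1)|$ only by a multiple of $R$, so we first check that $g(F(x_n))=x_n$. By (3),

$$\|F'(w)^{-1}F'(x_0)\|\le1+\|w-x_0\|\qquad(w\in X).$$

The integral form of Hadamard's theorem [6] states that a $C^1$ map $f$ between Banach spaces, with invertible derivative and $\|f'(x)^{-1}\|\le\varphi(\|x-x_0\|)$, is bijective if $\varphi$ is nondecreasing and $\int_0^\infty dr/\varphi(r)=\infty$. Hence $F$ is bijective and $K=F^{-1}\circ(-G)$, independently of $R$. Letting $R\to\infty$ shows that (15) and (16) hold on all of $X$. The bound $\|Kx_0-x_1\|\le h^2/2$, applied with $x_n$ as starting point, gives $\|Kx_n-x_{n+1}\|\le d_n^2/2$.

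Put $z_n=K^nx_0$ and $r_n=\|x_{n+1}-z_n\|+\|z_{n+1}-z_n\|$. Induction with (15) gives

$$\|x_n-z_n\|\le d_n-c^nh.$$

Also $r_0\le2h+h^2/2$, and (15), (16) give

$$r_n\le cr_{n-1}+\tfrac12\|x_n-z_n\|^2,\qquad\|x_n-z_n\|\le r_{n-1}.$$

If $r_k<2\varepsilon$, it follows that $r_n\to0$. Since $z_n\to x^*$, we then have $x_n\to x^*$.

With $y_j=d_j/(2\varepsilon)$, the preceding bounds yield

$$\frac{r_k}{2\varepsilon}\le c^k(2y_0+\varepsilon y_0^2)+\varepsilon\sum_{j=1}^kc^{k-j}(y_j-c^jy_0)^2. \tag{20}$$

For $y_0=1$, all $y_j$ equal 1, and the right side is $1+c^k(2-2k\varepsilon-c^{k+1})$. This is less than 1 if $k\ge1/\varepsilon$. Continuity in $y_0$ proves the first assertion.

Now fix $y_0=1.075$, $t=1.2$ and $k=\lfloor t/\varepsilon\rfloor$. The numbers $y_j$ are the Euler approximations, with step $\varepsilon$, to $y'=y^2-y$. Its solution $y(s)=[1-(1-1/y_0)e^s]^{-1}$ is finite on $[0,t]$. As $\varepsilon\to0$, the right side of (20) therefore tends to

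$$e^{-t}\left[2y_0+\int_0^te^s(y(s)-y_0e^{-s})^2ds\right]
=y(t)+y_0e^{-t}\left[1-2t-2\ln\frac{y(t)}{y_0}+y_0(1-e^{-t})\right].$$

This equals $0.967\ldots<1$. □

## 3. SHARPNESS OF THE CONSTANT $\pi$

**Theorem 7.** *There are absolute constants $C,\varepsilon_0>0$ with the following property. If $0<\varepsilon=1-c\le\varepsilon_0$, then there are $m$, maps $F,G:\mathbf R^m\to\mathbf R^m$ and a point $x_0$ such that, in the maximum norm,*

(a) *$\|F'(x)^{-1}\|\le1$ for all $x$, $F'$ is 1-Lipschitz, and $G$ is $c$-Lipschitz;*

(b) *$\|x_1-x_0\|\le\pi\varepsilon+C\varepsilon^2$;*

(c) *iteration (2) enters a cycle of length three.*

*In particular, (3)–(5) hold globally with $\omega=1$ and $h=\pi\varepsilon+C\varepsilon^2$.*

*Proof.* We prescribe the orbit as the set of leaves of a metric tree, embed it in $\mathbf R^m$, and then construct $F$ and $G$.

A large absolute constant $\Lambda$ will be fixed in Step 5. We then take $\varepsilon\le\min\{1/400,\,1/(10\Lambda)\}$. In this range, all constants implied by $O(\cdot)$ are absolute. In particular, they do not depend on $\Lambda$.

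*Step 1. The tree.* The function

$$\Phi(B)=\frac B2\left(\cot\frac B4-1\right),\qquad\Phi(0)=2,$$

is smooth on $[0,\pi]$. It satisfies $\Phi(\pi)=0$, $0\le\Phi\le2$, $\pi\le2\Phi+B\le4$, and

$$\Phi-B\Phi'=\tfrac14\left[(\Phi+B)^2+\Phi^2\right]. \tag{21}$$

Starting from $B_0=\pi$, define

$$\Psi_i=\Phi(B_i)+2\Lambda\varepsilon,\qquad B_{i+1}=cB_i+\frac{\varepsilon^2}4\left[(\Psi_i+B_i)^2-\Psi_i^2\right].$$

Then $cB_i\le B_{i+1}\le(1-\varepsilon/2)B_i$. Stop at the first index $N$ with $B_N\le\varepsilon^2$. For the three *cyclic* indices $i=N+1,N+2,N+3$, put instead $B_i=0$ and $\Psi_i=2+\Lambda\varepsilon$.

Define successors by $i^+=i+1$, except that $(N+3)^+=N+1$. For $i\ge1$ define predecessors by $i^-=i-1$, except that $(N+1)^-=N+3$.

At each point $B_i$ of the segment $[0,\pi]$ attach a separate segment, or *leg*, of length $\ell_i=\varepsilon\Psi_i$. Label its free end $i$. The distance in this tree between distinct leaves is

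$$D(i,j)=\ell_i+\ell_j+|B_i-B_j|.$$

Let $E_i=\ell_i+B_i-B_{i^+}$ be the distance from $i$ to the base of the leg of $i^+$. For small $\varepsilon$,

$$\ell_i\le2.2\varepsilon,\qquad\ell_{i^+}\le E_i\le4\varepsilon. \tag{22}$$

Here $\ell_{i^+}\le E_i$ holds because $\ell_{i^+}-\ell_i\le\varepsilon\max|\Phi'|\,(B_i-B_{i^+})$.

Call a pair $(i,j)$ *ordered* if $i<j$ and $i\le N$, or if both indices are cyclic and $j=i^+$. Any two distinct leaves form an ordered pair in exactly one way, and then

$$D(i,j)=(\ell_i+B_i)+(\ell_j-B_j).$$

If $(i,j)$ is ordered and $N\notin\{i,j\}$, then $(i^+,j^+)$ is ordered, with predecessors $i$ and $j$.

*Step 2. The change of distances.* We claim that for each ordered pair $(i,j)$,

$$D(i^+,j^+)\le cD(i,j)+\tfrac12(E_i^2+\ell_j^2)-\Lambda\varepsilon^3+O(\varepsilon^3)\quad\text{if }N\notin\{i,j\}, \tag{23}$$

$$D(i^+,j^+)\le cD(i,j)-\Lambda\varepsilon^2+O(\varepsilon^2)\quad\text{if }N\in\{i,j\}. \tag{24}$$

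Let $i\ne N$. Write $B=B_i$ and $\Psi=\Psi_i=\Phi(B)+\gamma$, so that $\gamma\ge\Lambda\varepsilon$ and $\Psi_{i^+}=\Phi(B_{i^+})+\gamma$. We have

$$B_{i^+}-cB_i=\frac{\varepsilon^2}4\left[(\Psi+B)^2-\Psi^2\right]. \tag{25}$$

In particular, $B_{i^+}=B-\varepsilon B+O(\varepsilon^2)$. Hence $E_i=\varepsilon(\Psi+B)+O(\varepsilon^2)$ and

$$\ell_{i^+}-c\ell_i=\varepsilon^2(\Phi-B\Phi'+\gamma)+O(\varepsilon^3).$$

By (21) and $2\Phi+B\ge3$,

$$\tfrac14\left[(\Psi+B)^2+\Psi^2\right]\ge\Phi-B\Phi'+\tfrac32\gamma.$$

Combining the last two displays, and then adding or subtracting (25), we obtain

$$\begin{aligned}
\ell_{i^+}+B_{i^+}&\le c(\ell_i+B_i)+\tfrac12E_i^2-\tfrac12\Lambda\varepsilon^3+O(\varepsilon^3),\\
\ell_{i^+}-B_{i^+}&\le c(\ell_i-B_i)+\tfrac12\ell_i^2-\tfrac12\Lambda\varepsilon^3+O(\varepsilon^3).
\end{aligned}$$

The first inequality for $i$ and the second for $j$ give (23). For the index $N$ we have instead

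$$\ell_{N+1}\pm B_{N+1}=c(\ell_N\pm B_N)-\Lambda\varepsilon^2+O(\varepsilon^2),$$

which gives (24).

*Step 3. The embedding.* We use two coordinates $(\xi,\zeta)$, called a *block*, for each ordered pair $(p,q)$. Fix such a pair. Let $o$ be the base of the leg of $p$, and let square brackets denote arcs of the tree. For a leaf $i$, define two numbers.

- $t_i$ is the signed distance from $o$ to the point of $[p,q]$ nearest to $i$, counted positive toward $q$.
- If $p\ne0$, then $s_i$ is the distance from $o$ to the point of $[o,p^-]$ nearest to $i$, with one exception: if $q^-\ne p$, we set $s_{q^-}=-\ell_{q^-}$. If $p=0$, then all $s_i$ are zero.

For $p\ne0$, the arcs $[p,q]$, $[o,p^-]$ and, when $q^-\ne p$, the leg of $q^-$ have no segment in common. Thus in all cases

$$|s_i-s_j|+|t_i-t_j|\le D(i,j).$$

Also $s_p=s_q=0$, $t_p=-\ell_p$ and $t_q-t_p=D(p,q)$. For $p\ne0$ we have $(s_{p^-},t_{p^-})=(E_{p^-},0)$.

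Put $\beta=200\varepsilon^2$. Let $y_i\in\mathbf R^m$ be the point whose coordinates in this block are

$$\xi=s_i+t_i+\beta(\mathbf 1_{i=q}-\mathbf 1_{i=p}),\qquad\zeta=s_i-t_i.$$

For an ordered pair $(i,j)$, the $\xi$-coordinate of $y_j-y_i$ in the block $(i,j)$ equals $D(i,j)+2\beta$. Every other coordinate has modulus at most $D(i,j)+\beta$. Consequently,

$$\|y_i-y_j\|=D(i,j)+2\beta,\qquad\|y_{i^+}-y_i\|\le8\varepsilon. \tag{26}$$

*Step 4. The map $F$.* For $r\ge0$, let

$$\psi_r(v)=\int_0^v\max\{r-|\sigma|,0\}\,d\sigma.$$

In each block write $s=(\xi+\zeta)/2$ and $t=(\xi-\zeta)/2$, so that $\max\{|\xi|,|\zeta|\}=|s|+|t|$. Let $F$ act on the block $(p,q)$ by

$$(\xi,\zeta)\mapsto(\xi+u,\zeta).$$

Here $u=0$ if $p=0$. Otherwise,

$$u=\psi_\alpha(t+\mu s)+(1-\mu^2)\psi_{4\varepsilon}(s),\qquad
(\alpha,\mu)=\begin{cases}(\ell_p,\ \ell_p/E_{p^-})&\text{if }q^-=p,\\(0,0)&\text{if }q^-\ne p.\end{cases}$$

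By (22), $0\le\mu\le1$.

Both $u_s$ and $u_t$ are nonnegative, so $u_\xi\ge|u_\zeta|$. The inverse Jacobian of the block has absolute row sums $(1+|u_\zeta|)/(1+u_\xi)$ and $1$. Hence $\|F'(x)^{-1}\|\le1$.

Each $\psi_r'$ is 1-Lipschitz. Under an increment $(\Delta s,\Delta t)$, the derivative of $u$ in a direction $(s',t')$ therefore changes by at most

$$|\Delta t+\mu\Delta s|\,|t'+\mu s'|+(1-\mu^2)|\Delta s|\,|s'|\le(|\Delta s|+|\Delta t|)(|s'|+|t'|).$$

Thus $F'$ is 1-Lipschitz.

In each block put $L_i=u(y_i)+u'(y_i)(y_{i^+}-y_i)$. Since $|u|\le16\varepsilon^2$ and $\|u'\|\le8\varepsilon$, (26) gives

$$|L_i|\le80\varepsilon^2. \tag{27}$$

In the block $(p,q)$ with $p\ne0$ we have, more precisely,

$$L_{p^-}=\tfrac12E_{p^-}^2+O(\varepsilon^3),\qquad L_{q^-}=-\tfrac12\ell_{q^-}^2+O(\varepsilon^3). \tag{28}$$

To check this, we may drop the terms containing $\beta$, which changes each $L_i$ by $O(\varepsilon\beta)=O(\varepsilon^3)$. Write $E=E_{p^-}$, and note that $\psi_r(v)-v\psi_r'(v)=v|v|/2$ for $|v|\le r$.

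If $q^-\ne p$, this identity gives (28) at once, because $s_p=s_q=0$. If $q^-=p$, then $t+\mu s$ equals $\alpha$ at $p^-$ and $-\alpha$ at $q^-$, and $\psi_\alpha'$ vanishes at both values. So

$$L_{p^-}=\tfrac12\alpha^2+\tfrac12(1-\mu^2)E^2=\tfrac12E^2,\qquad L_{q^-}=-\tfrac12\alpha^2,$$

as required.

*Step 5. The map $G$.* On the points $y_i$ define

$$G(y_i)=-F(y_i)-F'(y_i)(y_{i^+}-y_i),$$

so that $T(y_i)=y_{i^+}$. Let $(i,j)$ be ordered. The vector $G(y_i)-G(y_j)$ is obtained from $y_{j^+}-y_{i^+}$ by adding $L_j-L_i$ to the $\xi$-coordinate of each block. We bound its coordinates, taking $\Lambda$ to be a sufficiently large absolute constant.

If $N\in\{i,j\}$, then by (24) and (27) every coordinate has modulus at most

$$D(i^+,j^+)+2\beta+160\varepsilon^2\le cD(i,j).$$

Let $N\notin\{i,j\}$. The $\xi$-coordinate in the block $(i^+,j^+)$ is positive by (27). By (28) and (23), it equals

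$$D(i^+,j^+)+2\beta-\tfrac12(E_i^2+\ell_j^2)+O(\varepsilon^3)\le cD(i,j)+2\beta-\Lambda\varepsilon^3+O(\varepsilon^3).$$

This is at most $c[D(i,j)+2\beta]$, since $2\varepsilon\beta=400\varepsilon^3$. By (22), (23) and (27), every other coordinate has modulus at most

$$D(i^+,j^+)+\beta+160\varepsilon^2\le cD(i,j)+376\varepsilon^2\le c[D(i,j)+2\beta].$$

In view of (26), $G$ is $c$-Lipschitz on the set $\{y_i\}$. We extend each component to $\mathbf R^m$, with the same constant, by McShane's formula [8]:

$$G_\nu(x)=\min_i\{G_\nu(y_i)+c\|x-y_i\|\}.$$

This proves (a).

Starting from $x_0=y_0$, iteration (2) visits $y_1,\dots,y_N$ and then cycles through the distinct points $y_{N+1},y_{N+2},y_{N+3}$. This proves (c). Finally, $\Phi(\pi)=0$ and $B_0-B_1\le\pi\varepsilon$, so

$$\|x_1-x_0\|=\ell_0+\ell_1+B_0-B_1+2\beta\le\pi\varepsilon+4\Lambda\varepsilon^2+O(\varepsilon^2),$$

which proves (b). □

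**Corollary 8.** *Let $h^*(c)$ be the supremum of all $h$ for which (3)–(5), with $U=X$, guarantee convergence of (2) in every space with the three-ball property. Then*

$$h^*(c)=\pi(1-c)+O\big((1-c)^2\big)\qquad(c\to1).$$

*The same formula holds if $X$ ranges only over the spaces $\mathbf R^m$, $m\ge1$, with the maximum norm.*

*Proof.* Equality holds in (7) at $h=\pi\varepsilon+O(\varepsilon^2)$. Apply Theorems 4 and 7. □

We close with a numerical illustration.

**Example 9.** Let $X=Y=\mathbf R^m$ with the maximum norm, and let $x_0=0$. Given nonempty index sets $J_i$ and a vector $r$ with $\|r\|=0.81$, define

$$F_i(x)=x_i+\ln\frac{1+e^{x_i}}2-r_i,\qquad G_i(x)=-0.95\max_{j\in J_i}x_j,$$

where the subscripts denote components. Conditions (3)–(5) hold globally with $\omega=1/4$, $c=0.95$ and $\eta=0.54$. Criterion (6) fails, because $h=0.135>0.1$. However,

$$h+h^2/c=0.1541\ldots<0.1570\ldots=\pi(1-c),$$

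so Theorem 4 gives convergence.

For smaller $c$ it is better to use (9) directly. If $c=1/2$ and $h=1.05$, then (6) and (7) both fail. But $a_2=0.862\ldots$, $a_3=0.473\ldots$ and $e_3+b_3=0.930\ldots<1$, so (9) holds. □

**Remark 10.** Over all Banach spaces, with (3) and (4) holding globally, Theorems 6 and 7 place the threshold between $2.15(1-c)$ and $(\pi+o(1))(1-c)$ as $c\to1$. We do not know whether $\pi$ remains the correct constant without the three-ball property. □
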